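# How Large Must an Adaptive Critic Be? Limits of Target-Independent Critics in Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax methods for off-policy evaluation test a Bellman residual against a class of critic functions. Biswas, Li and Zhu (2026) learn this class from the logged dynamics, without using the target policy, and leave open how rich it must be. We determine the worst-case answer up to logarithmic factors. The setting is a linear value class of dimension $d$, stationary logged data, importance ratios at most $\bar\rho$, discount $\gamma$, and any mixture of residuals with a fixed maximal horizon. Put $p=\log\bar\rho/\log(1/\gamma)$. If $p\le2$, then $d$ critic functions identify every realizable value function. If $p>2$, about $d^{p/2}$ functions are necessary and sufficient, and necessity holds even when the critic is designed with full knowledge of the transition kernel. Sufficiency is a population statement, and quantitative identification costs more. For $p>2$ and any $\epsilon>0$, we construct models of arbitrarily large dimension and bounded coverage in which every normalized target-independent kernel retains at most a fraction $d^{-(p-1-\epsilon)}$ of some squared Bellman residual. A critic that uses the target policy needs only $d$ functions and retains a fraction $1/d$.

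## 1 Introduction

Offline reinforcement learning is used when a decision rule must be assessed before it can be deployed. In off-policy evaluation (OPE), the value of a target policy is estimated from trajectories logged under a behavior policy. A common approach searches for a value function whose Bellman residual is uncorrelated with a class of test functions, called critics. Least-squares temporal difference learning (LSTD) uses the value features themselves (Bradtke and Barto, 1996), while kernel and minimax methods use larger classes (Feng et al., 2019; Uehara et al., 2020).

The critic determines whether these moment conditions have a unique solution. The value features suffice on-policy (Tsitsiklis and Van Roy, 1997) but can fail off-policy (Kolter, 2011). The performance of LSTD is now well understood in terms of its moment matrix (Perdomo et al., 2023; Amortila et al., 2023, 2026). General test spaces were studied by Scherrer (2010) and by Zanette and Wainwright (2022). The latter show that a space containing the residuals themselves controls the Bellman error, but that space depends on the target policy. Sample-size lower bounds such as those of Wang et al. (2021) and Foster et al. (2022) concern an unknown environment and do not bound the size of a critic adapted to it.

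Biswas, Li and Zhu (2026) propose Mixed-AC, which mixes one-step and two-step residuals and adapts the critic to the data. It appends predictions of the next two feature vectors to the $d$ current features. These predictions are made under the behavior policy, so the resulting $3d$ functions do not depend on the target. Their identification theorem uses all bounded critics, and their finite-sample bound controls the objective. They name identification with a restricted critic as a missing step toward a value-error bound.

In this paper we ask how far any target-independent construction can go, for stationary data, bounded importance ratios and a fixed residual horizon. First, we show that the smallest critic identifying a $d$-dimensional linear class has worst-case dimension
$$d^{\max\{1,\,p/2\}},\qquad p=\frac{\log\bar\rho}{\log(1/\gamma)},$$
up to logarithmic factors. Thus critics of size $O(d)$ suffice in general exactly when $\gamma^2\bar\rho\le1$. Second, for $p>2$, we show that passing from the objective to squared value error can cost $d^{p-1-\epsilon}$ for every such critic, even with bounded coverage. We know of no published lower bound of either kind for critics that may depend arbitrarily on the dynamics.

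## 2 Background and Notation

Consider a Markov decision process $(\mathcal S,\mathcal A,\mathbf P,R,\gamma)$ with bounded rewards and $\gamma\in(0,1)$. Let $P_\pi$ be the state transition operator of a policy $\pi$, let $\mathcal T_\pi$ be its Bellman operator, and let $V^\pi$ be its value function. We write $P_b$ for the transition operator of the behavior policy $\pi_b$, and $\mu$ for the distribution of logged states. Norms $\|v\|_r$ of functions are taken in $L^r(\mu)$, and functions equal $\mu$-almost everywhere are identified.

The value class $\mathcal V$ is a finite-dimensional linear space of bounded measurable functions. A *model* is a tuple $(\mathcal S,\mathcal A,\mathbf P,\pi_b,\mu,\mathcal V)$. We make two assumptions throughout.

**Assumption 1 (Stationary logging).** $\mu P_b=\mu$.

**Assumption 2 (Bounded ratios).** For a fixed $\bar\rho>1$, the target satisfies $\pi(\cdot|s)\le\bar\rho\,\pi_b(\cdot|s)$ at every state. Such policies are called *admissible*.

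We set $p=\log\bar\rho/\log(1/\gamma)$, so that $\gamma^p\bar\rho=1$, and write $[L]=\{1,\dots,L\}$.

## 3 Methodology

We first describe the mixed residual, then determine the dimension needed for identification, and finally turn to conditioning. All proofs are in the appendices.

### 3.1 Mixed Residuals and Identifying Critics

Fix $K\ge1$ and a probability vector $\alpha=(\alpha_1,\dots,\alpha_K)$. Mixed-AC is the case $K=2$. The mixed residual is
$$\delta_V^\alpha=\sum_{j=1}^K\alpha_j(\mathcal T_\pi^jV-V)=D_\pi(V^\pi-V),$$
where $D_\pi=I-Q_\pi$ and $Q_\pi=\sum_j\alpha_j\gamma^jP_\pi^j$. Writing $g=v-\gamma P_\pi v$ and telescoping gives
$$D_\pi v=\sum_{i=0}^{K-1}\Big(\sum_{j>i}\alpha_j\Big)\gamma^iP_\pi^ig.\tag{3.1}$$

A linear space $\mathcal C$ of bounded measurable functions on $\mathcal S$ is *identifying* if, for every admissible $\pi$ and every nonzero $v\in\mathcal V$, some $h\in\mathcal C$ has $\mathbb E_\mu[hD_\pi v]\ne0$. Equivalently, for every admissible target and every reward with $V^\pi\in\mathcal V$, the equations $\mathbb E_\mu[h\delta_V^\alpha]=0$, $h\in\mathcal C$, have $V^\pi$ as their only solution in $\mathcal V$. The space $\mathcal C$ may depend on $\alpha$ and on the entire model, but not on $\pi$.

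Since $Q_\pi$ is a $\gamma$-contraction on $L^\infty(\mu)$, the map $D_\pi$ is injective. Hence every identifying space has dimension at least $\dim\mathcal V$. If the critic could depend on $\pi$, the space $D_\pi\mathcal V$ would attain this dimension.

We use the following elementary estimate, in the spirit of the $L^r$ analysis of Munos (2007). Its last assertion is the usual stability argument for LSTD.

**Proposition 3.1 (Pointwise Domination).** *Let $r\ge\max\{p,1\}$ and $\kappa=\gamma\bar\rho^{1/r}\le1$. Put $\bar P=\sum_j\alpha_jP_b^j$ and $b_v=(\bar P|v|^r)^{1/r}$. For every admissible $\pi$ and bounded $v$,*
$$|Q_\pi v|\le\kappa\, b_v,\qquad \|b_v\|_r=\|v\|_r.$$
*If $p\le2$, then $\mathcal V$ itself is identifying.*

### 3.2 The Smallest Adaptive Critic

Let $N^*(d)$ be the least $N$ such that every model with $\dim\mathcal V\le d$ has an identifying space of dimension at most $N$.

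**Theorem 3.1 (Critic Dimension).** *Suppose Assumptions 1 and 2 hold. If $p\le2$, then $N^*(d)=d$. If $p>2$, there are constants $c,C>0$, depending only on $(\gamma,\bar\rho,K)$, such that for all $d\ge3$ and all $\alpha$,*
$$c\,\frac{d^{p/2}}{(\log d)^{4p}}\;\le\;N^*(d)\;\le\;C\,d^{p/2}(\log d)^{p+2}.$$

The critic in the upper bound uses the model only through $\mathcal V$, $\mu$ and $P_b$. At a state where $|v|>\kappa b_v$, no admissible policy can change the sign of $D_\pi v$. We find a short list of states containing such a state for every nonzero $v\in\mathcal V$. The argument adapts the change of density of Lewis (1978) and the sampling method of Bourgain, Lindenstrauss and Milman (1989), where the exponent $r/2$ arises for subspaces of $L^r$.

The lower bound uses a finite model with an irreducible behavior chain. Against any smaller critic, a single pair $(\pi,v)$ makes all moments vanish for all $\alpha$ at once. In this model the target can steer toward any one of $L$ endpoints at a discount of order $L^{-1/p}$. A critic of dimension much less than $L$ misses some vector with a large entry at one endpoint. The value class approximates that vector uniformly to accuracy about $d^{-1/2}$. When $d^{-1/2}\ll L^{-1/p}$, the target policy can cancel the approximation error exactly.

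Lower bounds built on compressed features appear in Du et al. (2020) and Weisz et al. (2021). They use Johnson–Lindenstrauss embeddings of a family of vectors fixed in advance. Here the critic is chosen after the features, so we need to approximate the whole Euclidean ball. We use the width theorem of Kashin (1977) and Garnaev and Gluskin (1984).

### 3.3 Conditioning of the Minimax Objective

The critics in the upper bound are indicators of sets that may have very small probability. For estimation, the size of the detected moment also matters. Let $z:\mathcal S\to\mathcal H$ be a critic feature map into a Hilbert space, which may represent any kernel. The fraction of a squared residual that it retains is
$$\frac{\|\mathbb E_\mu[z\,D_\pi v]\|_{\mathcal H}^2}{\mathbb E_\mu\|z\|_{\mathcal H}^2\;\|D_\pi v\|_2^2}.$$
If $\dim\mathcal V=d$ and the coordinates of $z$ form an orthonormal basis of $D_\pi\mathcal V$, this fraction equals $1/d$ for every nonzero $v\in\mathcal V$.

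**Theorem 3.2 (Conditioning).** *Let $p>2$ and $\epsilon>0$. There is a constant $C=C(\gamma,\bar\rho,K,\epsilon)$ such that, for infinitely many $d$, some finite model satisfying Assumption 1 has $\dim\mathcal V=d$ and the following properties.*

*(i) The class $\mathcal V$ has an orthonormal basis $\phi$ with $\|\phi(s)\|^2\le Cd$ for all $s$. Also, $\mu P_\pi^j\le C\mu$ for every admissible $\pi$ and every $j\ge0$.*

*(ii) For every Hilbert-valued $z$, there are an admissible $\pi$ and a $v\in\mathcal V$ with $\|v\|_2=1$ and $\|v\|_\infty\le C$ such that, for all $\alpha$,*
$$\|\mathbb E_\mu[z\,D_\pi v]\|_{\mathcal H}^2\le d^{-(p-1-\epsilon)}\;\mathbb E_\mu\|z\|_{\mathcal H}^2\;\|D_\pi v\|_2^2.$$

By (i), $\|Q_\pi^jv\|_2\le\gamma^j\sqrt C\|v\|_2$. Thus $\|D_\pi v\|_2$ and $\|v\|_2$ agree up to factors independent of $d$. The Bellman residual measures value error faithfully in these models, and the loss comes from the critic.

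The exponent is close to the best possible. Let $q>p$ be an even integer and take $z=\phi^{\otimes(q-1)}$, with $\phi$ as in (i). Then $\mathbb E_\mu\|z\|^2\le(Cd)^{q-1}$. For $\|v\|_2=1$, Hölder's inequality and Proposition 3.1 give
$$\|\mathbb E_\mu[zD_\pi v]\|\ge\mathbb E_\mu[v^{q-1}D_\pi v]\ge(1-\gamma\bar\rho^{1/q})\|v\|_q^q\ge1-\gamma\bar\rho^{1/q}.$$
So $p-1$ cannot be replaced by any number above $q-1$. For the smallest such $q$, the gap is at most $2$, and it tends to zero as $p$ increases to an even integer.

## 4 Consequences for Mixed-AC

**Identification.** When $\gamma^2\bar\rho\le1$, the current features already identify the value under Assumptions 1 and 2. When $\gamma^2\bar\rho>1$ and $d$ is large, no target-independent critic of dimension $3d$ does so in every model. Exact predictors, other prediction targets, and any fixed number of further prediction horizons leave this conclusion unchanged.

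For the discount $\gamma=0.9$ used by Biswas et al., the threshold is $\bar\rho\approx1.23$. Their MetaWorld behavior policies guarantee ratio bounds of $2.5$ and $5$, for which $p/2$ is about $4.3$ and $7.6$. These are worst-case exponents at those parameters, and we make no claim about the tasks themselves.

**From objective to value error.** Their finite-sample proposition bounds the excess of
$$J_{\rm crit}(\theta)=\|\mathbb E_\mu[z\,\delta^\alpha_{V_\theta}]\|^2+\lambda\|\theta\|^2,\qquad V_\theta=\theta^\top\phi.$$
When the parameter ball contains a value function of unit norm, their bound is at least of order $B_Z^2n^{-1/2}$. Here $B_Z$ bounds $\|z\|$ and $n$ is the fitting sample size.

Let $p>2$. Given a fitted critic, take $(\pi,v)$ from Theorem 3.2 and set $R(s,a)=v(s)-\gamma\mathbb E[v(S')|s,a]$. The critic is unaffected, since it uses neither rewards nor the target. Now $V^\pi=v$, so $\theta=0$ has value error one, while
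$$J_{\rm crit}(0)=O\big(B_Z^2d^{-(p-1-\epsilon)}\big)$$
for every $\lambda$. The objective guarantee alone therefore cannot exclude unit value error until $n$ is of order $d^{2(p-1-\epsilon)}$.

## 5 Conclusion

For stationary data, bounded ratios and a fixed residual horizon, a critic adapted to the dynamics but not to the target needs $d^{\max\{1,p/2\}}$ functions in the worst case, up to logarithms. For $p>2$, its conditioning can deteriorate by a still larger power of $d$. These results limit target-independent critics and do not apply to all OPE estimators. At the population level, predicting future features under the target policy and whitening the resulting residual features removes both obstructions.

The logarithmic gap in Theorem 3.1 and the exact conditioning exponent for general $p$ remain open. Theorem 3.2 is asymptotic, and its constant is very large.

## A Proof of Proposition 3.1

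Admissibility gives $P_\pi^j\le\bar\rho^jP_b^j$ as kernels. By Jensen's inequality,
$$|Q_\pi v|^r\le\sum_j\alpha_j\gamma^{jr}P_\pi^j|v|^r\le\sum_j\alpha_j\kappa^{jr}P_b^j|v|^r\le\kappa^rb_v^r.$$
Stationarity gives $\|b_v\|_r=\|v\|_r$.

If $p\le2$, take $r=2$ and suppose $\mathbb E_\mu[vD_\pi v]=0$. Then $\|D_\pi v\|_2^2=\|Q_\pi v\|_2^2-\|v\|_2^2\le0$. Since $D_\pi$ is injective, $v=0$. This also proves the case $p\le2$ of Theorem 3.1. ∎

## B Proof of the Upper Bound in Theorem 3.1

Let $p>2$ and $r=p+1/\log d$. Then $\kappa=\gamma^{1-p/r}$, and $a=1-\kappa$ is of order $1/\log d$.

**Change of measure.** Let $d'=\dim\mathcal V\le d$. Lewis's theorem states that a $d'$-dimensional subspace of $L^r(\mu)$ has a basis $f_1,\dots,f_{d'}$ such that $F=(\sum_if_i^2)^{1/2}$ satisfies
$$\mathbb E_\mu F^r=1,\qquad \mathbb E_\mu[F^{r-2}f_if_j]=\mathbf 1\{i=j\}/d'.$$
Write $v_\theta=\sum_i\theta_if_i$. Then $|v_\theta|\le\|\theta\|F$, and Hölder's inequality gives $\|\theta\|^2\le d\|v_\theta\|_r^2$.

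Let $\omega^r=(F^r+\bar PF^r)/2$. By stationarity, $\nu=\omega^r\mu$ is a probability measure. Where $\omega(s)>0$, define
$$A_s(\theta)=\frac{|v_\theta(s)|}{\omega(s)},\qquad B_s(\theta)=\frac{b_{v_\theta}(s)}{\omega(s)},\qquad \Delta_s(\theta)=A_s(\theta)-\kappa B_s(\theta).$$
Both $A_s$ and $B_s$ are seminorms in $\theta$. As functions of $s$, both have $L^r(\nu)$ norm $\|v_\theta\|_r$.

Let $G$ be a standard Gaussian vector and $m\ge r$. Since $v_G(s)\sim N(0,F(s)^2)$, Minkowski's inequality shows that $A_s(G)$ and $B_s(G)$ each have $L^m$ norm at most $2^{1/r}\sqrt m$. Markov's inequality gives
$$\Pr\{A_s(G)+B_s(G)>9\sqrt m\}\le e^{-m}.\tag{B.1}$$

**Each value function has a scale.** Suppose $\|v_\theta\|_r=1$. From $A_s\le(\Delta_s)_++\kappa B_s$ we obtain $\|\Delta(\theta)_+\|_{L^r(\nu)}\ge a$. Also, $\Delta_s(\theta)\le2\sqrt d$.

Let $\mathcal U$ consist of the numbers $2^ia/2$, $i\ge0$, that are at most $2\sqrt d$. Then $|\mathcal U|=O(\log d)$ and
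$$a^r\le(a/2)^r+\sum_{t\in\mathcal U}(2t)^r\,\nu\{s:\Delta_s(\theta)>t\}.$$
Hence some $t\in\mathcal U$ satisfies
$$\nu\{s:\Delta_s(\theta)>t\}\ge q_t:=\frac1{2|\mathcal U|}\Big(\frac a{2t}\Big)^r.\tag{B.2}$$

**Sampling states.** Draw $s_1,\dots,s_N$ independently from $\nu$. Put $m=\max\{r,\log(2N+4)\}$ and $\sigma_t=t/(18\sqrt m)$, and let $\Gamma_t$ be the law of $\sigma_tG$. Define
$$Z_t=\Big\{\zeta\in\mathbb R^{d'}:\ \nu\{s:\Delta_s(\zeta)>t/2\}\ge q_t/2,\ \ \max_i\Delta_{s_i}(\zeta)\le t/2\Big\}.$$
Each fixed $\zeta$ lies in $Z_t$ with probability at most $e^{-Nq_t/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$,
$$\Gamma_t(Z_t)\le2|\mathcal U|e^{-Nq_t/2}\quad\text{for all }t\in\mathcal U.\tag{B.3}$$

Fix such a sample. Suppose some $\theta$ with $\|v_\theta\|_r=1$ has $\Delta_{s_i}(\theta)\le0$ for all $i$, and choose $t$ as in (B.2). Call a state $s$ *disturbed* if
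$$|\Delta_s(\theta+\sigma_tG)-\Delta_s(\theta)|>t/2.$$
By (B.1), each state is disturbed with probability at most $e^{-m}$. So with probability at least $1-(N+2)e^{-m}\ge1/2$, no $s_i$ is disturbed and at most half the $\nu$-mass of the set in (B.2) is disturbed. On that event, $\theta+\sigma_tG\in Z_t$.

The density of $\theta+\sigma_tG$ relative to $\Gamma_t$ has second moment $e^{\|\theta\|^2/\sigma_t^2}$. The Cauchy–Schwarz inequality therefore gives
$$\Gamma_t(Z_t)\ge\tfrac14e^{-324md/t^2}.$$
Since $t\le2\sqrt d$ and $r>2$, this contradicts (B.3) whenever
$$N>4|\mathcal U|(2/a)^r\big(324m+4\log(8|\mathcal U|)\big)\,d\,(2\sqrt d)^{r-2}.$$
This holds for $N=\lceil Cd^{p/2}(\log d)^{p+2}\rceil$ with $C$ large. Thus every nonzero $v\in\mathcal V$ satisfies $|v(s_i)|>\kappa b_v(s_i)$ for some $i$.

**From states to bounded critics.** By compactness, there is $\tau>0$ such that
$$\max_i\{|v_\theta(s_i)|-\kappa b_{v_\theta}(s_i)\}\ge3\tau\quad\text{whenever }\|\theta\|=1.$$
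Let $\Phi(s)$ be the pair of continuous functions $\theta\mapsto v_\theta(s)$ and $\theta\mapsto b_{v_\theta}(s)$ on the unit sphere. This map takes values in a separable Banach space. Since $\nu\ll\mu$, almost surely each $\Phi(s_i)$ lies in the support of its law under $\mu$. We may therefore assume that each set
$$E_i=\{s:\|\Phi(s)-\Phi(s_i)\|_\infty<\tau\}$$
has positive $\mu$-measure.

For each unit $\theta$, there is an $i$ such that $v_\theta$ has constant sign and $|v_\theta|>\kappa b_{v_\theta}$ throughout $E_i$. By Proposition 3.1, $D_\pi v_\theta$ has that same strict sign on $E_i$ for every admissible $\pi$. The indicators of $E_1,\dots,E_N$ therefore span an identifying space. ∎

## C Proof of the Lower Bound in Theorem 3.1

Constants in this appendix depend only on $(\gamma,\bar\rho,K)$. Since $N^*(d)\ge d$, we may assume $d$ is large. At each state we list only the actions with positive behavior probability.

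### C.1 A selection procedure

The following procedure is also used in Appendix D. Given $L\ge2$, put
$$J=\lceil\log L/\log\bar\rho\rceil,\qquad \ell_0=L,\qquad \ell_{j+1}=\lceil\ell_j/\bar\rho\rceil,\qquad \eta=\min\{1,\bar\rho-1\}.$$
Then
$$\ell_J\le1+\frac{\bar\rho}{\bar\rho-1},\qquad\gamma^J\ge\gamma L^{-1/p}.\tag{C.1}$$

A selection state is a triple $(\sigma,j,B)$, where $\sigma\in\{\pm1\}$, $B\subseteq[L]$ and $|B|=\ell_j$. The procedure starts at $(\sigma,0,[L])$, and the behavior policy acts as follows.

- For $j<J$, it picks a uniform element of $B$. The next set is the window of $\ell_{j+1}$ cyclically consecutive elements of $B$ starting there.
- For $j=J$, it outputs a uniform pair $(w,\sigma')\in B\times\{\pm1\}$.

A policy *tracks* $u\in[L]$ if it modifies these choices in two ways. When $j<J$ and $u\in B$, it conditions on the window containing $u$. The resulting ratio is at most $\ell_j/\ell_{j+1}\le\bar\rho$. When $j=J$, it multiplies the behavior probabilities by $1+\eta\sigma\sigma'\mathbf 1\{w=u\}$.

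Tracking is admissible and preserves $\mathbf 1\{u\in B\}$. At the final step, every $f:[L]\to\mathbb R$ satisfies
$$\mathbb E[\sigma'f(w)]=\frac{\sigma\eta}{\ell_J}\,\mathbf 1\{u\in B\}\,f(u).\tag{C.2}$$

### C.2 The model

Let $L$ be a power of two. The states are the reachable selection states and the *waiting states* $(\sigma,w,i)$, with $w\in[L]$ and $0\le i<K$. A *restart* is one of two equally likely actions, leading to $(\pm1,0,[L])$.

At a selection state, the behavior policy restarts with probability $\beta=1/(J+1)$ and otherwise takes a selection step. The output $(w,\sigma')$ leads to $(\sigma',w,K-1)$. The waiting counter decreases deterministically, and at $i=0$ the policy restarts. This finite chain is irreducible, and $\mu$ is its stationary distribution.

Let $\mathcal D$ be the set of $2L-1$ dyadic intervals of $[L]$, including singletons. Each selection step intersects $B$ with an interval or the complement of one. Thus $B$ is a union of at most $J+1$ intervals. Fix a partition $\mathcal D(B)$ of $B$ into $O(\log^2L)$ dyadic intervals.

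Put $\tilde\gamma=\gamma(1-\beta)$. For $x,y\in\mathbb R^{\mathcal D}$, define
$$v_{x,y}(\sigma,w,i)=\sigma\gamma^ix_{\{w\}},\qquad v_{x,y}(\sigma,j,B)=\sigma\tilde\gamma^{J-j}\sum_{I\in\mathcal D(B)}y_I.$$

The Kashin–Garnaev–Gluskin theorem states that, for $1\le m\le M$, some $m$-dimensional subspace $E\subseteq\mathbb R^M$ satisfies
$$\min_{\tilde x\in E}\|x-\tilde x\|_\infty\le C_0\sqrt{\frac{\log(eM/m)}m}\;\|x\|\qquad\text{for all }x\in\mathbb R^M.\tag{C.3}$$
Here $C_0$ is universal and $\|x\|$ is the Euclidean norm. Apply it in $\mathbb R^{\mathcal D}$ with $m=\min\{\lfloor d/2\rfloor,2L-1\}$, and set $\mathcal V=\{v_{x,y}:x,y\in E\}$. Then $\dim\mathcal V\le d$.

### C.3 A residual missed by the critic

Let $\dim\mathcal C\le L/(2K)$. For $x\in\mathbb R^L$, let $g_{x,i}$ equal $\sigma x_w$ at $(\sigma,w,i)$ and zero at all other states. Requiring
$$\mathbb E_\mu[h\,g_{x,i}]=0\qquad(h\in\mathcal C,\ 0\le i<K)\tag{C.4}$$
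imposes at most $L/2$ linear conditions on $x$. The orthogonal projector $\Pi$ onto their solution space has trace at least $L/2$, so $\Pi_{uu}\ge1/2$ for some $u$. Take $x=\Pi e_u$. It satisfies (C.4), $\|x\|\le1$ and $x_u\ge1/2$.

Regard $x$ as a vector in $\mathbb R^{\mathcal D}$ supported on singletons, and put
$$y_I=a\,\mathbf 1\{u\in I\},\qquad a=\tilde\gamma\,\gamma^{K-1}\eta\, x_u/\ell_J.$$
Let $\pi^0$ track $u$ during selection steps and keep the behavior probabilities of the restart actions. The two restarts have opposite values, so their contributions cancel. Together with (C.2), this gives
$$v_{x,y}-\gamma P_{\pi^0}v_{x,y}=g_{x,0}.$$
By (C.1) and $(1-\beta)^J\ge1/e$, we also have $v_{x,y}(+1,0,[L])=\tilde\gamma^Ja\ge c_1L^{-1/p}$.

Choose approximations $\tilde x,\tilde y\in E$ by (C.3), and let $v=v_{\tilde x,\tilde y}\in\mathcal V$. Since $\|y\|^2\le1+\log_2L$,
$$\|v-v_{x,y}\|_\infty\le\varepsilon:=C_1(\log L)^3/\sqrt d.$$
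Hence $v-\gamma P_{\pi^0}v=g_{x,0}+e$ with $|e|\le2\varepsilon$. The error $e$ vanishes at waiting states with $i\ge1$. Every other state $s$ has restart probability $\beta_s\ge\beta$.

At each such state, multiply the probability of restarting with sign $\sigma'$ by $1+\eta\sigma't(s)$, where $|t(s)|\le1$. The resulting policy $\pi$ is admissible, and
$$\gamma P_\pi v(s)=\gamma P_{\pi^0}v(s)+\gamma\beta_s\eta\,t(s)\,v(+1,0,[L]).$$
We can therefore cancel $e$ exactly, provided
$$2\varepsilon\le\gamma\beta\eta\,(c_1L^{-1/p}-\varepsilon).$$
This holds when $L^{1/p}(\log L)^4\le c_2\sqrt d$, which permits $L\ge c_3d^{p/2}/(\log d)^{4p}$.

We now have $v-\gamma P_\pi v=g_{x,0}\ne0$, so $v\ne0$. The deterministic countdown gives $P_\pi^ig_{x,0}=g_{x,i}$ for $i<K$. By (3.1) and (C.4), $D_\pi v$ is orthogonal to $\mathcal C$ for every $\alpha$. Thus $N^*(d)>L/(2K)$. ∎

## D Proof of Theorem 3.2

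We construct a value function of degree about $m$ on a Boolean cube whose residual has no terms of degree below about $(p-1)m$. We then hide the cube among many coordinates, using the pattern-matrix argument of Sherstov (2011). Lemma D.2 rests on a discrete form of the restricted-range inequalities of Mhaskar and Saff (1984).

Choose $q\in(2,p)$ and $\tau\in(0,1)$ with
$$\frac{(1-\tau)(q-1)}{1+\tau}>p-1-\epsilon.$$
For a large integer $m$, put
$$k=\lceil m\log m\rceil,\qquad b=\lceil\sqrt{m/\log m}\,\rceil,\qquad T=\sqrt m,$$
$$r_0=\lceil(1+\tau)m/2\rceil,\qquad M=\lfloor(1-\tau)(q-1)m\rfloor.$$
All $o(\cdot)$ terms refer to $m\to\infty$. For $x\in\{\pm1\}^k$, define
$$y(x)=k^{-1/2}\sum_ix_i,\qquad \Psi(x)=e^{(|y(x)|+b)^2/(2q)},\qquad \mathcal B=\{x:y(x)^2\le2qm\}.$$
Products of sign vectors are coordinatewise.

### D.1 Polynomial estimates

Let $\psi_j$ be the orthonormal Hermite functions on $\mathbb R$, and let $\Lambda_r=\sum_{j\le r}\psi_j^2$. The following estimates are classical.

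**Lemma D.1.** *Fix $a>1$. There is $c>0$ such that, for all large $r$:*

*(a) $\Lambda_r\le r+1$ everywhere.*

*(b) $\Lambda_r(t)\ge1/4$ if $t^2\le2r/a$.*

*(c) $\Lambda_r(t)\le e^{-ct^2}$ if $t^2\ge2ar$.*

*Proof.* Part (a) follows from Cramér's bound $|\psi_j|\le1$.

For (b), the Hermite generating function gives $\sum_jc_j\psi_j(t)=\pi^{-1/4}$, where $c_j=e^{-t^2/4}(t/\sqrt2)^j/\sqrt{j!}$. The numbers $c_j^2$ are Poisson probabilities with mean $t^2/2\le r/a$. A Chernoff bound gives $\sum_{j>r}|c_j|\to0$ uniformly in $t$. Cauchy–Schwarz on the remaining terms proves (b).

For (c), Mehler's formula gives, for $0<s<1$,
$$\Lambda_r(t)\le s^{-r}\sum_js^j\psi_j(t)^2=\frac{s^{-r}}{\sqrt{\pi(1-s^2)}}\exp\Big(-\frac{1-s}{1+s}t^2\Big).$$
Choose $s$ close enough to one that $\log(1/s)<2a(1-s)/(1+s)$. ∎

Define $F(x)=e^{t^2}\Lambda_{r_0}(t)$ with $t=(y(x)+b)/\sqrt{2q}$. This is a polynomial of degree at most $2r_0$. For large $m$, Lemma D.1 gives
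$$0<F\le(r_0+1)\Psi\ \text{ everywhere},\qquad F\ge\Psi/4\ \text{ if }0\le y\le\sqrt{2qm}+b.\tag{D.1}$$

**Lemma D.2.** *For large $m$, there is a function $f$ supported on $\mathcal B$, with $|f|\le(r_0+2)\Psi$, such that $F-f$ is orthogonal to every polynomial of degree at most $M$ under the uniform distribution.*

*Proof.* We first show that every univariate polynomial $h$ of degree at most $M$ satisfies
$$\mathbb E[|h(y)|F\mathbf 1_{\mathcal B^c}]\le\mathbb E[|h(y)|\Psi\mathbf 1_{\mathcal B}].\tag{D.2}$$
Put $t=y\sqrt{1-1/q}$ and $\varphi(t)=h(y)e^{-t^2/2}$. This function lies in the span of $\psi_0,\dots,\psi_M$. Normalize it to have norm one in $L^2(\mathbb R)$. Then $\varphi^2\le\Lambda_M$. The equation $-\psi_j''+t^2\psi_j=(2j+1)\psi_j$ also gives $\|\varphi'\|_{L^2}^2\le2M+1$.

Outside $\mathcal B$ we have $t^2>2M/(1-\tau)$, so $|\varphi(t)|\le e^{-ct^2/2}$. Each value of $y$ has probability at most $e^{-y^2/2}$, and $b=o(|y|)$ uniformly outside $\mathcal B$. Summing over at most $k+1$ values and using (D.1), the left side of (D.2) is at most $e^{-c'm}$ for some $c'>0$.

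Inside $\mathcal B$, the entropy bound for binomial coefficients shows that each value of $y$ has probability at least
$$(k+1)^{-1}e^{-y^2/2-y^4/k}=e^{-y^2/2-o(m)}.$$
The right side of (D.2) is therefore at least $e^{-o(m)}$ times the largest $|\varphi(t)|$ over attainable points of the interval $I_0=\{t:t^2\le2(q-1)m\}$.

By the tail bound, $\|\varphi\|_{L^2(I_0)}=1-o(1)$. Partition $I_0$ into intervals of length at most $4/\sqrt k$, each containing an attainable point. Replacing $\varphi$ on each interval by its value at that point changes it in $L^2(I_0)$ by at most $4\sqrt{(2M+1)/k}=o(1)$. Since $I_0$ has length $O(\sqrt m)$, the largest of these values is at least of order $m^{-1/4}$ in absolute value. This proves (D.2).

By (D.2) and the Hahn–Banach theorem, there is a function $f_0$ of $y$, supported on $\mathcal B$ and bounded in absolute value by $\Psi$, such that $\mathbb E[hf_0]=\mathbb E[hF\mathbf 1_{\mathcal B^c}]$ for all these $h$. Set $f=F\mathbf 1_{\mathcal B}+f_0$.

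The function $F-f$ is symmetric in the coordinates. Averaging any polynomial of degree at most $M$ over coordinate permutations gives a polynomial in $y$ of degree at most $M$. The claimed orthogonality follows. ∎

### D.2 Increasing $F$ after reading few coordinates

An *option* consists of a set $I\subseteq[k]$ of size $b^2$, sign vectors $\xi_1,\dots,\xi_L\in\{\pm1\}^k$, and a rule $\iota:\{\pm1\}^I\to[L]$.

**Lemma D.3.** *There are an integer $L=e^{(1+o(1))T}$ and a distribution on options such that, uniformly over $x\in\mathcal B$,*
$$H(x):=\mathbb E\,F(x\,\xi_{\iota(x_I)})\ge e^{(1-o(1))T/q}\,\Psi(x).$$

*Proof.* Draw a guess $\hat y$ uniformly from the values of $y$ on $\mathcal B$. Let $\varsigma$ be its sign, with $\varsigma=1$ at zero, and put
$$\beta=\frac{|\hat y|+b}{\sqrt k},\qquad\lambda=\frac T{2b^2\beta^2}.$$
Both tend to zero uniformly, since $\beta=O(\sqrt{m/k})$ and $\lambda\le Tk/(2b^4)$.

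Draw $I$ uniformly. Generate the candidates $\xi_1,\dots,\xi_L$ independently, each by starting from $(\varsigma,\dots,\varsigma)$ and flipping every coordinate in $I$ independently with probability $\lambda$. Call a candidate *successful* if
$$Z=-2\beta\sum_{i\text{ flipped}}\varsigma x_i\in[T-T^{2/3},\,4T].$$
The rule $\iota$ picks the first successful candidate, or the first candidate if none succeeds. It depends on $x$ only through $x_I$.

Fix $x\in\mathcal B$. With probability at least $1/(k+1)$ we have $\hat y=y(x)$, and we condition on this event. The mean $\bar x$ of $\varsigma x_i$ over $I$ has expectation $|y(x)|/\sqrt k$ and variance at most $b^{-2}$. So $|\bar x|\le\beta$ with probability at least $1-k/b^4=1-o(1)$. Fix such an $I$.

Consider the tilted law that flips $i\in I$ with probability $\lambda(1-2\beta\varsigma x_i)$. Its relative entropy with respect to the original law is
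$$(2+o(1))b^2\lambda\beta^2=(1+o(1))T.$$
Under the tilted law, $Z$ has mean $T(2-\bar x/\beta)\in[T,3T]$ and variance at most $4T$. Success therefore has tilted probability $1-o(1)$. The standard inequality
$$\log\frac1{P(E)}\le\frac{\mathrm{KL}(\tilde P\|P)+\log2}{\tilde P(E)}$$
shows that its original probability is at least $e^{-(1+o(1))T}$, uniformly. Let $L$ be the reciprocal of this bound, rounded up. Then some candidate succeeds with probability at least $1-1/e$.

A successful candidate has
$$y(x\xi)=|y(x)|+\frac Z{|y(x)|+b}\in[0,\sqrt{2qm}+b].$$
By (D.1), $F(x\xi)\ge\frac14e^{Z/q}\Psi(x)$. The lemma follows because $F>0$ and $\log k=o(T)$. ∎

Use the selection procedure of Appendix C.1 with this $L$. Since $q<p$, Lemma D.3 and (C.1) imply, for large $m$,
$$\frac{\eta^2\gamma^{J+K+1}}{\ell_J}H(x)\ge(r_0+2)\Psi(x)\qquad(x\in\mathcal B).\tag{D.3}$$
Put $m'=2r_0+b^2$. Fix $m$ large enough that all the preceding statements hold and $M/m'>p-1-\epsilon$.

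### D.3 The model

For an integer $W$, a state is a pair $(X,\omega)$. The array $X\in\{\pm1\}^{k\times W}$ stays fixed along a trajectory. The component $\omega$ records a sign $\sigma$, a vector $\zeta\in\{\pm1\}^k$, and the position in the following cycle.

1. A waiting counter decreases deterministically from $K-1$ to $0$.
2. At counter $0$, the behavior action draws an option from Lemma D.3 and an independent fair sign $\sigma'$, which replaces $\sigma$.
3. The option is stored and the selection procedure runs on $[L]$. Its output $(w,\sigma')$ replaces $(\sigma,\zeta)$ by $(\sigma',\zeta\xi_w)$, and waiting begins again.

Under the behavior policy, $\omega$ is a finite Markov chain that does not depend on $X$ or $W$. Let $\nu$ be a stationary distribution for it, and discard states outside its support. Let $\mu$ be the product of the uniform distribution on $X$ and $\nu$.

For $I\subseteq[k]$ and $u\in[W]^k$, put $\chi_{I,u}(X)=\prod_{i\in I}X_{i,u_i}$. Let $\mathcal V$ be spanned by the functions
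$$\nu(\omega_0)^{-1/2}\,\mathbf 1\{\omega=\omega_0\}\,\chi_{I,u}(X),\qquad |I|\le m'.$$
The distinct functions in this list are orthonormal. Their number $d$ is of order $W^{m'}$, and $\|\phi\|^2\le d/\min\nu$. Under any admissible policy the marginal of $X$ remains uniform, so $\mu P_\pi^j\le\mu/\min\nu$. This proves (i).

Fix $u\in[W]^k$ and write $x=(\zeta_iX_{i,u_i})_{i\le k}$. When an option is stored, write $\iota=\iota(x_I)$. Define
$$v_u=\begin{cases}\sigma\gamma^iF(x)&\text{at waiting counter }i,\\[2pt] \sigma\eta\,\ell_J^{-1}\gamma^{J-j+K}\,\mathbf 1\{\iota\in B\}\,F(x\xi_\iota)&\text{at selection position }(j,B).\end{cases}$$
The second expression is a multiple of $\sum_{w\in B}\mathbf 1\{\iota(x_I)=w\}F(x\xi_w)$, which has degree at most $m'$. Hence $v_u\in\mathcal V$. It is nonzero, and its $L^2$ and supremum norms do not depend on $u$ or $W$.

The target $\pi_u$ tracks $\iota$ during selection. By (C.2), $v_u=\gamma P_{\pi_u}v_u$ everywhere except possibly at counter $0$. There, $\pi_u$ multiplies the behavior probabilities by $1+\eta\sigma\sigma't(x)$ with $|t(x)|\le1$, which gives
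$$\gamma P_{\pi_u}v_u=\sigma\,t(x)\,\eta^2\gamma^{J+K+1}\ell_J^{-1}H(x).$$
By (D.3) and Lemma D.2, we can choose $t$ so that this equals $\sigma f(x)$.

Thus $g=v_u-\gamma P_{\pi_u}v_u$ equals $\sigma(F-f)(x)$ at counter $0$ and vanishes elsewhere. For $i<K$, the function $P_{\pi_u}^ig$ is the same expression at counter $i$. By (3.1) and Lemma D.2, for every $\alpha$ and $\omega$, the function $D_{\pi_u}v_u(\cdot,\omega)$ is a linear combination of the $\chi_{I,u}$ with $|I|>M$.

### D.4 Averaging over targets

Given $z$, define
$$\Xi(u)=\sum_\omega\nu(\omega)\sum_{|I|>M}\big\|\mathbb E_X[z(X,\omega)\chi_{I,u}(X)]\big\|_{\mathcal H}^2.$$
By Cauchy–Schwarz and Parseval's identity, for all $\alpha$,
$$\|\mathbb E_\mu[z\,D_{\pi_u}v_u]\|_{\mathcal H}^2\le\Xi(u)\,\|D_{\pi_u}v_u\|_2^2.$$
For uniform $u$, each monomial with one entry from every row in $I$ equals $\chi_{I,u}$ with probability $W^{-|I|}$. Distinct monomials are orthonormal, so Bessel's inequality gives
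$$\mathbb E_u\Xi(u)\le W^{-M}\,\mathbb E_\mu\|z\|_{\mathcal H}^2.$$
Choose $u$ with $\Xi(u)$ at most this bound, and normalize $v_u$. Since $d$ is of order $W^{m'}$ and $M/m'>p-1-\epsilon$, we have $W^{-M}\le d^{-(p-1-\epsilon)}$ for all large $W$. This proves (ii). ∎
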